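# Automated reasoning with variable certainty weights and fuzzy constants: complete resolution for aligned bases and a dichotomy for trapezoids

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dubois, Lang and Prade proved that resolution is refutation complete for necessity-valued clauses with constant weights. We extend this theorem to finite sets of first-order clauses with variable weights and fuzzy constants. Membership functions are piecewise linear, with rational data, on a bounded rational or real interval, and weights are min-max combinations of them. A finitary resolution calculus derives the empty clause with exactly the degree of inconsistency, provided that the clauses having both a variable weight and a fuzzy constant satisfy an alignment condition. For a finite vocabulary of trapezoids, used with complements and crisp intervals, we find the exact limit of completeness. If any two overlapping sloping sides are equally steep, the calculus is complete for all knowledge bases. Otherwise partial inconsistency is $\Pi^1_1$-hard, and no effective sound calculus is complete, even approximately.

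## 1. Introduction

Dubois, Lang and Prade [5] gave a semantics to clauses weighted by lower bounds of a necessity measure, and showed that an $\alpha$-inconsistent base has a refutation of weight $\alpha$. They also proposed weights depending on variables, but their theorem covers constant weights only. Later work treats possibility-valued formulas (Lang, Dubois, Prade [12]; Hollunder [10]; see [6] for a survey) or changes the underlying logic (Jain, Basu [11]).

Dubois, Prade and Sandri [7] combined variable weights with fuzzy constants, so as to express rules like "the earlier John arrives, the more certain it is that the meeting starts early". Alsinet, Godo and Sandri [2] gave this logic, called PLFC, a semantics and a sound resolution calculus, and left completeness aside. Alsinet and Godo [1] obtained complete calculi for classes of Horn programs under a different semantics, based on Gödel logic; the two approaches are compared in [3]. To our knowledge, the completeness question for general clauses under the semantics of [2] has remained open.

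Here we prove completeness for the bases we call *aligned* (Theorem 2). Within the piecewise linear language of Section 2, they include all bases without fuzzy constants, and all bases where fuzzy constants appear only in clauses of constant weight. Clauses may be non-Horn and recursive, and may contain function symbols. We then settle the question for every finite vocabulary of rational trapezoids, complements and crisp intervals being allowed (Theorem 3): either all bases are aligned, or no effective complete calculus exists.

## 2. Background

Fix rationals $u_0<u_1$, and let $U$ be either $[u_0,u_1]$ or $[u_0,u_1]\cap\mathbb Q$. A finite set $T\subseteq U$ of rationals containing $u_0,u_1$ divides $U$ into *cells*: the singletons of $T$ and the open intervals between consecutive points of $T$.

A *label* is a function $A:U\to[0,1]$ which, for some such $T$, is affine with rational coefficients on each cell. Jumps are allowed. We write $\chi_X$ for the characteristic function of $X$, and $\mathbf 1$ for $\chi_U$. Throughout, $\sup\emptyset=0$ and $\inf\emptyset=1$.

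The language has two sorts and no equality. We use the following conventions.

- *Object terms* are ordinary first-order terms, built from object variables, constants and function symbols.
- *Value terms* are value variables, rational points of $U$, and labels. A label used as a term is a *fuzzy constant*. Predicates may take arguments of both sorts.
- A literal or clause is *plain* if it has no fuzzy constant. A literal whose occurrences of fuzzy constants are $\bar A=(A_1,\dots,A_m)$ is written $\ell[\bar A]$. It reads "$\ell[\bar u]$ holds for some $\bar u$ in $\bar A$", whether $\ell$ is positive or negative. We put $\bar A(\bar u)=\min_jA_j(u_j)$.
- Order and repetition of literals in a clause are immaterial. The empty clause is $\emptyset$.
- A *base* $\mathcal H$ is a finite set of weighted clauses $(c\ (N\ f))$. The weight $f$ is built with min and max from rationals in $[0,1]$ and expressions $B(x)$, where $B$ is a label and $x$ a value variable. These rationals count as constant labels.

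A weighted clause is *mixed* if it contains a fuzzy constant and its weight contains a variable.

**Definition:** A *grid* for a set of labels consists of a set $T$ as above and a finite set $\Lambda\subseteq[0,1]$ of rationals containing 0 and 1, such that on each cell each of these labels is

- either constant, with its value in $\Lambda$,
- or affine, with two consecutive elements of $\Lambda$ as its limits at the two ends, in either order.

A base is *aligned* if the labels occurring in its mixed clauses, as fuzzy constants or in the weights, have a common grid.

Nothing is required of the other clauses. In particular, a base without mixed clauses is aligned.

## 3. Possibilistic resolution

Weights are identified with the functions they define. The axioms are $(c\ (N\ 0))$ and $(p\vee\neg p\ (N\ 1))$, for plain clauses $c$ and plain atoms $p$. In the rules, $c$, $d$ and $d_i$ are plain, except that (2) applies to all clauses. Variables common to several premises are shared.

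The first three rules are resolution, particularization and projection, as in [5]:

$$\frac{(p\vee c\ (N\ f))\qquad(\neg p\vee d\ (N\ g))}{(c\vee d\ (N\ \min(f,g)))}\tag{1}$$

$$\frac{(c\ (N\ f))}{(c\sigma\ (N\ f\sigma))}\quad\text{where the substitution $\sigma$ introduces no fuzzy constant}\tag{2}$$

$$\frac{(c\ (N\ f))}{(c\ (N\ \sup_xf))}\quad\text{where $x$ does not occur in $c$}\tag{3}$$

The next rule merges two derivations (compare [2]). The one after it moves a rational $t\in U$ from the clause into the weight:

$$\frac{(c\ (N\ f))\qquad(d\ (N\ g))}{(c\vee d\ (N\ \max(f,g)))}\tag{4}$$

$$\frac{(c\{x:=t\}\ (N\ f))}{(c\ (N\ \min(f,\chi_{\{t\}}(x))))}\tag{5}$$

For a weight $g$ and distinct variables $\bar y$, define

$$\mathrm{Low}_{\bar y}(g\mid\bar A,\alpha)=\sup_{\gamma<\alpha}\ \inf\{\,g\{\bar y:=\bar u\} : \bar A(\bar u)>\gamma\,\},$$

where $\gamma$ ranges over the reals. This is a function of $\alpha$ and of the other variables of $g$. The last rule eliminates all the fuzzy constants of a clause at once:

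$$\frac{(c\vee\ell_1[\bar A_1]\vee\dots\vee\ell_k[\bar A_k]\ (N\ f))\qquad(\neg\ell_i[\bar y_i]\vee d_i\ (N\ g_i))\quad(1\le i\le k)}{(c\vee d_1\vee\dots\vee d_k\ (N\ h))}\tag{6}$$

Here $h=\min\big(f,\ \min_i\mathrm{Low}_{\bar y_i}(g_i\mid\bar A_i,f)\big)$. Each $\bar y_i$ consists of distinct variables occurring neither in the first premise nor in any $d_j$.

An *$\alpha$-refutation* from $\mathcal H$ is a finite derivation of $(\emptyset\ (N\ \alpha))$, with $\alpha$ a number. Every derived weight is first-order definable in linear arithmetic with rational coefficients, which is decidable. Derivations can therefore be checked and enumerated mechanically.

*N.B.: Strict cuts.* Rule (6) is a hyper-resolution form of the general resolution rule of [2], with a limit of strict cuts in place of the closed cut $\{A\ge\alpha\}$. The change is needed because the supremum defining the truth degree of $\ell[\bar A]$ below need not be attained.

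## 4. Semantic aspects

We use the semantics of [2], with value variables ranging over all of $U$. An interpretation $I$ is a classical two-sorted structure whose value domain is $U$. Under an assignment $e$, a plain literal has truth degree 0 or 1, and

$$\|\ell[\bar A]\|_{I,e}=\sup\{\bar A(\bar u): I,e\models\ell[\bar u]\}.$$

The degree of a clause is the greatest degree of its literals. Put

$$v_{\mathcal H}(I)=\sup\{f(e):(c\ (N\ f))\in\mathcal H,\ e\text{ an assignment},\ \|c\|_{I,e}<f(e)\}.$$

The fuzzy set of models of $\mathcal H$ has membership function $1-v_{\mathcal H}$. This is the greatest possibility distribution $\pi$ satisfying all the constraints $\inf_I\max(1-\pi(I),\|c\|_{I,e})\ge f(e)$. The degree of inconsistency is

$$\mathrm{Inc}(\mathcal H)=\inf_Iv_{\mathcal H}(I).$$

For plain clauses with constant weights, these are the definitions of [5].

**Theorem 1:** For any base $\mathcal H$, if there is an $\alpha$-refutation from $\mathcal H$, then $\alpha\le\mathrm{Inc}(\mathcal H)$.

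*Proof:* Fix $I$ and let $v=v_{\mathcal H}(I)$. We show that for every derived $(c\ (N\ f))$ and every $e$,

$$\|c\|_{I,e}<f(e)\quad\text{implies}\quad f(e)\le v.$$

For a plain clause this says that the weight is at most $v$ wherever the clause is false. The property holds for the members of $\mathcal H$ and the axioms, and (2) and (3) clearly preserve it. If the conclusion of (1) is false, one premise is false. If that of (4) is false, both are. In (5) the new weight is 0 unless $e(x)=t$, and then premise and conclusion agree at $e$.

Suppose that the conclusion of (6) is false at $e$ and $f(e)>v$. The first premise then has degree at least $f(e)>0$, so $\|\ell_i[\bar A_i]\|_{I,e}\ge f(e)$ for some $i$. For each $\gamma<f(e)$ there is thus $\bar u$ with $\bar A_i(\bar u)>\gamma$ and $\ell_i[\bar u]$ true. The $i$-th side premise is false at $(e,\bar u)$, so $g_i(e,\bar u)\le v$. Hence $\mathrm{Low}_{\bar y_i}(g_i\mid\bar A_i,f)\le v$ at $e$, and $h(e)\le v$. Q.E.D.

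**Theorem 2:** If $\mathcal H$ is an aligned base, there is an $\alpha$-refutation from $\mathcal H$ with $\alpha=\mathrm{Inc}(\mathcal H)$.

When the value sort is absent, rules (3), (5) and (6) are idle. Rule (4) and the axioms then yield only subsumed clauses, tautologies and clauses of weight 0, so we recover Theorem 2 of [5].

*Proof:* We first show that finitely many weights suffice for each clause, so that there is a best refutation. We then construct interpretations showing that its weight cannot be improved. The construction follows the method of consistency properties (Smullyan [13]), arranged so that countably many steps suffice even when $U$ is uncountable.

Take a grid $(T,\Lambda)$ for the mixed clauses. Dividing every open cell and every interval between consecutive elements of $\Lambda$ into $n$ equal parts gives another grid. Choosing $n$ suitably, we may assume that $T$ contains all points used as terms in $\mathcal H$, and that all labels of $\mathcal H$ are affine on each cell. From now on, derivations use no points of $U$ other than those of $T$.

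For an open cell $D=(a,b)$, put $\theta_D(u)=(u-a)/(b-a)$. Given a finite set $\mathcal P$ of affine maps $[0,1]\to[0,1]$, call a function on $U$ *basic* if

- on each open cell $D$ it equals $\psi\circ\theta_D$ for some $\psi\in\mathcal P$, and
- its value at each point of $T$ is a constant belonging to $\mathcal P$.

Choose $\mathcal P$ so that it contains 0 and 1, is closed under $\psi(\theta)\mapsto\psi(1-\theta)$, and makes every label of $\mathcal H$ basic. There are finitely many basic functions, and they include the characteristic functions of the cells. Let $\mathcal G$ be the finite set of maxima of nonempty sets of basic functions.

For $g\in\mathcal G$ and a label $A$, put $\varphi_{A,g}(\alpha)=\mathrm{Low}_y(g(y)\mid A,\alpha)$. This function is nondecreasing.

**Lemma 2.1:** If $A$ and $B$ occur in mixed clauses and $g\in\mathcal G$, then $\varphi_{A,g}\circ B$ is a min-max combination of basic functions and numbers.

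*Proof:* We have $\varphi_{A,g}=\min_D\varphi_D$, where $\varphi_D$ is defined with $u$ restricted to the cell $D$. Let $m=\inf_Dg$. If $A$ has the constant value $\lambda\in\Lambda$ on $D$, then $\varphi_D(\alpha)$ is $m$ for $\alpha\le\lambda$ and 1 otherwise.

In the other case, $A=\lambda+\theta(\lambda'-\lambda)$ on $D$, where $\lambda<\lambda'$ are consecutive in $\Lambda$ and $\theta$ is $\theta_D$ or $1-\theta_D$. As a function of $\theta\in[0,1]$, write $g=\max(g^+,g^-)$. Here $g^+$ is a maximum of nondecreasing members of $\mathcal P$, and $g^-$ a maximum of nonincreasing ones. For $0\le s<1$,

$$\inf_{s<\theta<1}g(\theta)=\max(m,g^+(s)).$$

The inequality $\ge$ is clear. For the converse, let $\theta^*$ minimize $g$ on $[0,1]$. If $\theta^*\ge s$, the infimum is $m$. If $\theta^*<s$, then $g^-(s)\le g^-(\theta^*)\le m$, so $g(s)\le\max(m,g^+(s))$, and continuity concludes. It follows that

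$$\varphi_D(\alpha)=\begin{cases}m&\text{if }\alpha\le\lambda,\\ \max\big(m,\ g^+(\frac{\alpha-\lambda}{\lambda'-\lambda})\big)&\text{if }\lambda<\alpha\le\lambda',\\ 1&\text{if }\alpha>\lambda'.\end{cases}$$

Now let $E$ be any cell. By the grid condition on $B$, the function $\varphi_D\circ B$ is constant on $E$, except possibly in the second case when $B$ runs between $\lambda$ and $\lambda'$ on $E$. It then equals $\max(m,g^+(\theta_E))$ or $\max(m,g^+(1-\theta_E))$. Take the minimum of each of these expressions with $\chi_E$, then the maximum over $E$, and finally the minimum over $D$. Q.E.D.

For a finite set $K\subseteq[0,1]$, let $\mathcal W$ be the set of min-max combinations of members of $K$ and of expressions $b(x)$, with $b$ basic and $x$ a variable. By distributivity, $\mathcal W$ contains only finitely many functions of any given finite set of variables.

**Lemma 2.2:** $K$ can be chosen so that:

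(i) $\mathcal W$ contains the weights of $\mathcal H$, and is closed under $\sup_x$ and under substitution of variables or points of $T$ for variables;

(ii) if a member of $\mathcal H$ has weight $f$ and contains $\ell[\bar A]$, then $\mathrm{Low}_{\bar y}(g\mid\bar A,f)\in\mathcal W$ for all $g\in\mathcal W$.

Consequently every derivable weight belongs to $\mathcal W$.

*Proof:* Put in $K$ the numbers 0 and 1, the numbers in the weights of $\mathcal H$, the values of basic functions on $T$, and all numbers $\sup_u\min_jb_j(u)$ with the $b_j$ basic. Then (i) holds; for $\sup_x$, write the weight as a maximum of minima.

For (ii), write

$$g=\min_l\max\big(g_{l0},g_{l1}(y_1),\dots,g_{lm}(y_m)\big),$$

where $g_{l0}\in\mathcal W$ does not involve $\bar y$, and $g_{lj}\in\mathcal G$ for $j\ge1$. The set $\{\bar A>\gamma\}$ is the product of the sets $\{A_j>\gamma\}$, so the infimum can be taken in each coordinate separately. The resulting infima are nondecreasing in $\gamma$, so $\sup_\gamma$ commutes with finite minima and maxima. Thus

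$$\mathrm{Low}_{\bar y}(g\mid\bar A,f)=\min_l\max\big(g_{l0},\varphi_{A_1,g_{l1}}(f),\dots,\varphi_{A_m,g_{lm}}(f)\big).$$

Consider a term $\varphi_{A,g'}(f)$. If $f$ has no variable, this term is a number. Otherwise the clause is mixed. Being nondecreasing, $\varphi_{A,g'}$ commutes with the minima and maxima in $f$, and Lemma 2.1 applies. There are finitely many triples $(A,g',f)$, and they do not depend on $K$. Adding to $K$ the numbers they require proves (ii).

Rules (1)–(5) now preserve membership in $\mathcal W$. The first premise of (6) is always a particularization of a member of $\mathcal H$, since all other rules have plain conclusions. Rename the variables of that member apart from those of the side premises, apply (ii), and then substitute using (i). Q.E.D.

For a plain clause $c$, finitely many derivable weights involve only the variables of $c$, and 0 is one of them. Their maximum $w_c$ is derivable by (4). By (3), it dominates every derivable weight of $c$. Put $\rho=w_\emptyset$. In view of Theorem 1, it remains to prove $\mathrm{Inc}(\mathcal H)\le\rho$, and we may assume $\rho<1$.

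Fix $\beta\in(\rho,1)$ such that no two distinct members of $\mathcal P$ take the value $\beta$ at the same point. This excludes finitely many numbers. Call $u,u'\in U$ *equivalent* if $b(u)\ge\beta\Leftrightarrow b(u')\ge\beta$ for all basic $b$. From the definition of $\mathcal W$ we get:

$(*)$ For $h\in\mathcal W$, whether $h(e)\ge\beta$ depends only on the classes of the values $e(x)$.

There are finitely many classes, and each is an interval contained in a cell. A class inside an open cell $D$ is never a single point $u$. Indeed, at most one member of $\mathcal P$ equals $\beta$ at $\theta_D(u)$, so $u$ is equivalent to all nearby points on at least one side.

To each class $X$ inside an open cell we attach a countably infinite set of new variables, its *names*. The only name of a class $\{t\}$, $t\in T$, is $t$ itself. A nondegenerate interval of $U$ can be split into countably infinitely many dense subsets. We can therefore choose a map $r$ sending each point to a name of its class, such that the preimage of every name is dense in that class. Fix also an assignment $e_0$ giving each name a value in its class.

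A plain clause is *named* if its object terms are ground and its value terms are names. (Add an object constant if there is none.) A named clause $d$ is *forced* if $w_d(e_0)\ge\beta$. The choice of $\beta$, the axioms, and rules (1) and (4) give:

- (a) $\emptyset$ is not forced;
- (b) a named clause containing a forced clause, or two complementary literals, is forced;
- (c) if $d\vee p$ and $d'\vee\neg p$ are forced, so is $d\vee d'$.

Consider a member $(c\vee\ell_1[\bar A_1]\vee\dots\vee\ell_k[\bar A_k]\ (N\ f))$ of $\mathcal H$, with $c$ plain and $k\ge0$. Let $e$ assign ground terms to its object variables and points of $U$ to its value variables, with $f(e)\ge\beta$. Let $\gamma<f(e)$ be rational. Let $\sigma$ agree with $e$ on the object variables and send each value variable $x$ to $r(e(x))$. We call *requirement* the set $L$ consisting of

- the literals of $c\sigma$, and
- the literals $\ell_i\sigma[r(\bar u)]$ with $\bar A_i(\bar u)>\gamma$.

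Since $L$ depends only on the clause, $\sigma$ and $\gamma$, there are countably many requirements.

**Lemma 2.3:** If $d$ is an unforced named clause and $L$ is a requirement, then $d\vee\neg\ell$ is unforced for some $\ell\in L$.

*Proof:* Suppose that all these clauses are forced. It suffices to show that $c\sigma\vee d$ is forced. By (c) we can then remove the literals of $c\sigma$ one at a time and find that $d$ is forced, a contradiction. For $k=0$ the claim follows from (2), $(*)$ and (b).

Let $k\ge1$. Take fresh variables $\bar y_i$ which are not names, and let $g_i=w_{\neg\ell_i\sigma[\bar y_i]\vee d}$. We claim that

$$g_i(e_0,\bar u)\ge\beta\quad\text{whenever}\quad\bar A_i(\bar u)>\gamma.\tag{7}$$

For each coordinate $u_j$ choose a name $n_j$ of its class. Choose those which are variables to be distinct and absent from $d$ and from $\ell_i\sigma$. The labels are continuous on cells and the preimage of each name is dense in its class. Hence $\bar n=r(\bar u')$ for some $\bar u'$ with $\bar A_i(\bar u')>\gamma$, and $\neg\ell_i\sigma[\bar n]\vee d$ is forced.

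By $(*)$, the best weight of this clause is still at least $\beta$ when each variable $n_j$ receives the value $u_j$. Replace each $n_j$, at its position in $\bar n$, by the corresponding variable of $\bar y_i$. Use (2) if $n_j$ is a variable, and (5) if $n_j\in T$. This derives $\neg\ell_i\sigma[\bar y_i]\vee d$ with a weight at least $\beta$ at $(e_0,\bar u)$, which proves (7).

Now put $h=\min(f,\min_i\mathrm{Low}_{\bar y_i}(g_i\mid\bar A_i,f))$. This is a function of the names and of the original variables of $f$, and it belongs to $\mathcal W$ by Lemma 2.2. By (7) and $\gamma<f(e)$, we have $h(e,e_0)\ge\beta$. Since $e(x)$ and $e_0(x\sigma)$ are equivalent, $(*)$ gives $h\sigma(e_0)\ge\beta$. But (2) followed by (6) derives $c\sigma\vee d$ with weight $h\sigma$. So this clause is forced. Q.E.D.

*End of the proof of Theorem 2:* Enumerate the named atoms and the requirements. Using (a), (c) and Lemma 2.3, build an increasing sequence of unforced clauses, starting from $\emptyset$, whose union $F$ contains

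- $p$ or $\neg p$, for each named atom $p$;
- $\neg\ell$ for some $\ell\in L$, for each requirement $L$.

By (b), $F$ has no complementary pair. Let $I$ have the Herbrand universe as its object domain, and make $p(\bar s,\bar u)$ true exactly when $\neg p(\bar s,r(\bar u))\in F$.

Take a member of $\mathcal H$ with weight $f$, and an assignment $e$ with $f(e)\ge\beta$. For every rational $\gamma<f(e)$, the corresponding requirement shows that the clause has degree greater than $\gamma$ at $e$. Its degree is thus at least $f(e)$. Hence $v_{\mathcal H}(I)\le\beta$. As $\beta$ can be arbitrarily close to $\rho$, we obtain $\mathrm{Inc}(\mathcal H)\le\rho$. Q.E.D.

The necessity degree of a variable-free clause $q$ is $N_{\mathcal H}(q)=\inf_I\max(v_{\mathcal H}(I),\|q\|_I)$. Following [2], let $\mathcal H'$ be $\mathcal H$ together with the clause $(\neg\ell[\bar y]\ (N\ \bar A(\bar y)))$ for each literal $\ell[\bar A]$ of $q$, the weight being 1 for a plain literal.

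**Corollary:** If $\mathcal H$ is aligned, then $N_{\mathcal H}(q)$ is the greatest weight of a refutation from $\mathcal H'$, whatever labels occur in $q$.

*Proof:* We have $v_{\mathcal H'}(I)=\max(v_{\mathcal H}(I),\|q\|_I)$. The added clauses are plain, so $\mathcal H'$ is aligned. Q.E.D.

## 5. The case of trapezoidal fuzzy sets

A *trapezoid* is given by rationals $a_1\le a_2\le a_3\le a_4$ of $U$. It equals 1 on $[a_2,a_3]$ and 0 outside $[a_1,a_4]$, and interpolates linearly in between. Its *sides* are those of the open intervals $(a_1,a_2)$ and $(a_3,a_4)$ which are nonempty.

Let $V$ be a finite set of trapezoids. A base is *over $V$* if each of its labels is a member $A$ of $V$, its complement $1-A$, the characteristic function of an interval with rational ends, or a constant. We call $V$ *balanced* if any two intersecting sides of members of $V$ have the same length, that is, the same steepness. A trapezoidal fuzzy partition, where each set falls exactly where the next one rises, is balanced.

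**Theorem 3:** Let $V$ be a finite set of trapezoids.

(i) If $V$ is balanced, every base $\mathcal H$ over $V$ has an $\mathrm{Inc}(\mathcal H)$-refutation.

(ii) If $V$ is not balanced, there is $\varepsilon>0$ such that distinguishing $\mathrm{Inc}(\mathcal H)\ge\varepsilon$ from $\mathrm{Inc}(\mathcal H)=0$ is $\Pi^1_1$-hard for bases over $V$, even without the object sort. Hence, for every sound calculus whose refutations are recursively enumerable, some base over $V$ has $\mathrm{Inc}(\mathcal H)\ge\varepsilon$ and no refutation of positive weight.

Part (i) follows from Theorem 2 and the next lemma.

**Lemma 3.1:** Every base over a balanced $V$ is aligned.

*Proof:* Let $T_0$ consist of $u_0,u_1$, the parameters of the trapezoids, and the ends of the crisp intervals used. Divide each side into $n$ equal parts, counting its ends as division points. Choose $n$ so that every constant label is a multiple of $1/n$, and every point of $T_0$ in the closure of a side is a division point of that side. Let $T$ consist of $T_0$ and all division points, and let $\Lambda=\{0,1/n,\dots,1\}$.

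If two sides intersect, they have equal lengths, and an end of one is a division point of the other. Their divisions therefore agree where they overlap. So the points of $T$ in a side are exactly its own division points, and $(T,\Lambda)$ is a grid. Q.E.D.

For part (ii) we use a theorem of Harel [8]. Given square tile types $0,\dots,n$ with coloured edges, call a tiling $\tau:\mathbb N^2\to\{0,\dots,n\}$ with matching edges *recurrent* if $\tau(0,j)=0$ for infinitely many $j$. Deciding whether a recurrent tiling exists is $\Sigma^1_1$-complete.

Let $J,J'$ be intersecting sides with $\kappa=|J'|/|J|>1$. Taking complements if necessary, choose labels $A$ and $B$ which increase from 0 to 1 on $J$ and $J'$ respectively. On $J\cap J'$ the affine function $A+B$ starts below 1 and ends above 1. So $A(t)+B(t)=1$ for some rational $t\in J\cap J'$. Put $\varepsilon=\min(A(t),B(t))>0$, and take a rational $\eta>0$ such that $t-\eta$ and $t+\eta$ lie in $J\cap J'$. For $x,u$ within distance $\eta$ of $t$,

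$$(1-B)(u)-A(x)=\frac{(t-u)-\kappa(x-t)}{|J'|},\qquad B(u)-(1-A)(x)=\frac{(u-t)-\kappa(t-x)}{|J'|}.\tag{8}$$

Given the tile types, let $\mathcal H$ be the following base, in which all variables are value variables. We include D3 whenever type $j$ cannot stand to the right of type $i$, and D4 whenever it cannot stand above type $i$.

| | Clause | Weight |
|---|---|---|
| D1 | $\mathrm{next}(s,\mathbf 1)$ | $1$ |
| D2 | $\mathrm{tile}_0(s,z)\vee\dots\vee\mathrm{tile}_n(s,z)$ | $1$ |
| D3 | $\neg\mathrm{next}(s,s')\vee\neg\mathrm{tile}_i(s,z)\vee\neg\mathrm{tile}_j(s',z)$ | $1$ |
| D4 | $\neg\mathrm{next}(s,s')\vee\neg\mathrm{tile}_i(z,s)\vee\neg\mathrm{tile}_j(z,s')$ | $1$ |
| D5 | $P(s,\mathbf 1)$ | $1$ |
| D6 | $\neg P(s,x)$ | $\max(\chi_{[u_0,t]}(x),\chi_{[t+\eta,u_1]}(x))$ |
| D7 | $\neg Q(s,x)$ | $\max(\chi_{[u_0,t-\eta]}(x),\chi_{[t,u_1]}(x))$ |
| D8 | $\neg P(s,x)\vee Q(s,1-B)$ | $A(x)$ |
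| D9 | $\neg Q(s,x)\vee\neg\mathrm{next}(s,s')\vee\mathrm{tile}_0(u_0,s')\vee P(s',B)$ | $(1-A)(x)$ |

The two mixed clauses multiply a positive distance from $t$ by $\kappa$ until tile 0 appears. Since that distance must stay below $\eta$, the tile cannot be postponed forever.

**Lemma 3.2:** If there is a recurrent tiling, then $v_{\mathcal H}(I)=0$ for some $I$.

*Proof:* Let $\tau$ be recurrent, and choose a surjection $\nu:U\to\mathbb N$ with $\nu(u_0)=0$. Let $k(s)$ be the least $k\ge1$ with $\tau(0,\nu(s)+k)=0$. Define $I$ by:

- $\mathrm{next}(s,s')$ iff $\nu(s')=\nu(s)+1$;
- $\mathrm{tile}_i(s,z)$ iff $\tau(\nu(s),\nu(z))=i$;
- $P(s,x)$ iff $x=t+\eta\kappa^{-2k(s)}$;
- $Q(s,x)$ iff $x=t-\eta\kappa^{1-2k(s)}$.

These points are rational, and no instance of D1–D7 is violated. By (8), when $P(s,x)$ holds, the literal $Q(s,1-B)$ has degree exactly $A(x)$. If the three plain literals of D9 are false, then $k(s')=k(s)-1$, and by (8) the literal $P(s',B)$ has degree exactly $(1-A)(x)$. Q.E.D.

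**Lemma 3.3:** If $v_{\mathcal H}(I)\le\varepsilon$ for some $I$, there is a recurrent tiling.

*Proof:* Every instance of weight greater than $\varepsilon$ has degree at least its weight. By D1 there is a sequence $s_0=u_0,s_1,\dots$ with $\mathrm{next}(s_j,s_{j+1})$ for all $j$. Let $\tau(i,j)$ be the least $l$ with $\mathrm{tile}_l(s_i,s_j)$. By D2–D4 this is a tiling. Suppose it is not recurrent, so that $\mathrm{tile}_0(u_0,s_j)$ is false for all $j$ greater than some $j_0$. Fix $\kappa'\in(1,\kappa)$.

By D6 and D7, $P(s,x)$ implies $t<x<t+\eta$, and $Q(s,x)$ implies $t-\eta<x<t$. If $P(s_j,x)$ holds, then $A(x)>\varepsilon$, so D8 gives

$$\sup\{(1-B)(u):Q(s_j,u)\}\ge A(x).$$

By (8), there is $u$ with $Q(s_j,u)$ and $t-u>\kappa'(x-t)$. Then $(1-A)(u)>\varepsilon$. For $j\ge j_0$, D9 and (8) give in the same way a point $x'$ with $P(s_{j+1},x')$ and $x'-t>\kappa'(t-u)$.

Starting from the point supplied by D5 for $s_{j_0}$, we obtain positive distances from $t$ which grow geometrically and remain below $\eta$. This is impossible. Q.E.D.

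The base $\mathcal H$ is computable from the tile types. It has $\mathrm{Inc}(\mathcal H)=0$ if a recurrent tiling exists, and $\mathrm{Inc}(\mathcal H)\ge\varepsilon$ otherwise. Since a $\Pi^1_1$-hard set is not recursively enumerable, Theorem 3 follows. Q.E.D.

*Remark:* The reduction uses no function symbols, and uses $A$, $B$ and their complements only near $t$. These four labels can therefore be replaced by trapezoids, so the negative result applies to the language of [2] itself. Requiring normalized possibility distributions does not help: by Lemmas 3.2 and 3.3, $\mathcal H$ admits one exactly when a recurrent tiling exists.

The contrast between equal and unequal slopes has a precedent in verification. Clocks running at one rate admit a finite region construction (Alur, Dill [4]), whereas comparing clocks of different rates leads to undecidability (Henzinger et al. [9]). Our language has no explicit comparison of values. A one-sided comparison arises in a mixed clause because its weight also fixes the degree to which the fuzzy constant must be satisfied.

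## 6. Illustrative example

We vary the meeting example of [5]. Let $U=[8,12]$. The label *late* is 0 until 9 o'clock, rises linearly, and is 1 from 11 onwards; *early* is its complement. The label *very-early* is 1 until 9, falls linearly, and is 0 from 10 onwards.

| | Clause | Weight |
|---|---|---|
| C1 | arrives(John, **1**) | 1 |
| C2 | ¬arrives(John, x) ∨ quiet | late(x) |
| C3 | ¬arrives(John, x) ∨ starts(early) | early(x) |
| C4 | ¬starts(y) ∨ quiet | very-early(y) |

Only C3 is mixed, so the base is aligned although its vocabulary is not balanced. To evaluate "quiet", we add (¬quiet (N 1)). Resolution with C2 and C4 gives ¬arrives(John, x) with weight late(x), and ¬starts(y) with weight very-early(y). We have

$$\mathrm{Low}_y(\text{very-early}(y)\mid\text{early},\alpha)=\max(0,2\alpha-1).$$

Hence rule (6), applied to C3, gives ¬arrives(John, x) with weight very-early(x). Merging the two weights of this clause and applying (6) to C1 yields the empty clause with weight

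$$\inf_x\max(\text{late}(x),\text{very-early}(x))=1/3.$$

This is optimal. In the interpretation $I$ where John arrives at 9:40, the meeting starts at 9:40, and it is not quiet, we have $v_{\mathcal H}(I)=1/3$.

## 7. Concluding remarks

For aligned bases, variable weights and fuzzy constants preserve the main property of possibilistic resolution: a finite refutation attains the degree of inconsistency. For trapezoidal vocabularies with complements and crisp intervals, comparing the lengths of overlapping sides decides whether any effective complete calculus exists. When one exists, the calculus of Section 3 is such a calculus.

For general piecewise linear vocabularies, or when complements are excluded, we have shown only that alignment is sufficient. Possibility-valued clauses are not treated here.
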